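\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}

\title{Instance Optimal Learning Without the Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valiant and Valiant proved that a single algorithm, given $n$ independent draws, learns every discrete distribution in $\ell_1$ distance as well as any algorithm that knows the distribution up to relabeling, apart from an additive error that depends only on $n$ and tends to zero. We give a short, self-contained proof of this theorem, with additive error $O(1/\sqrt{\log n})$.

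The original proof reconstructs the unlabeled probabilities by linear programming, and then shows that medians computed from the reconstruction tolerate its errors. We need neither step. For each small $j$, we estimate the error of assigning a given probability to all elements seen $j$ times, and we minimize that estimate. The estimate comes from one observation: if Good's moment formulas are substituted into the power series of $\cos(\omega\sqrt{\lambda})$, the resulting coefficients are bounded.
\end{abstract}

\section{Introduction}

An element appears $j$ times in $n$ independent draws from an unknown distribution. What probability should we assign to it? The empirical answer $j/n$ ignores the rest of the sample, and the rest of the sample can be informative.

\begin{example}
Let the distribution be uniform on $n$ elements with unknown labels. The empirical distribution has $\ell_1$ error close to $2/e$. A learner that recognizes the uniform shape can assign $1/n$ to every element it sees. It then pays only for the unseen elements, whose total mass is close to $1/e$.
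\end{example}

Valiant and Valiant~\cite{VV} showed that one algorithm obtains essentially every gain of this kind, without being told anything about the distribution. We give a simpler proof of their theorem, in the following quantitative form.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and an algorithm with the following property. For every discrete distribution $p$ and every $n\ge2$, the algorithm maps $n$ independent draws from $p$ to a labeled vector $q$ satisfying
\[
\E\,\|p-q\|_1\le \opt(p,n)+\frac{c}{\sqrt{\log n}}.
\]
\end{theorem}

The benchmark is that of~\cite{VV}: the best expected error of a learner that knows $p$, but receives its draws after the domain has been given arbitrary new labels. As $p$ has finite or countable support, we take the labels to be the positive integers $\NN$. Then
\[
\opt(p,n)=\inf_{\mathcal A}\ \sup_{\pi}\ \E_{S\sim\pi(p)^n}\,\|\pi(p)-\mathcal A(S)\|_1,
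\]
where $\pi$ ranges over injections $\NN\to\NN$, the distribution $\pi(p)$ gives probability $p_i$ to the label $\pi(i)$, and $\mathcal A$ may be randomized and may depend on $p$. As in~\cite{VV}, output vectors need not sum to one.

\subsection{Our Approach}

Call $\lambda_i=np_i$ the \emph{rate} of element $i$, and call the set of elements seen exactly $j$ times \emph{class $j$}. Under a random relabeling, no learner can tell the members of a class apart. It therefore suffices to find, for each $j$, a common value $a$ that nearly minimizes the sum of $|\lambda_i-a|$ over class $j$. For large $j$ the value $a=j$ will do. For small $j$ we estimate this sum as a function of $a$, up to a term independent of $a$.

Good~\cite{Good} showed how to estimate a sum of powers. If $\FF_r$ is the size of class $r$, then
\begin{equation}\label{eq:good}
\sum_{i\text{ in class }j}\lambda_i^k\qquad\text{is estimated by}\qquad\frac{(j+k)!}{j!}\,\FF_{j+k}.
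\end{equation}
These coefficients grow factorially in $k$, so one cannot apply the rule term by term to an arbitrary power series. But the series
\[
\cos(\omega\sqrt\lambda)=\sum_{k\ge0}\frac{(-\omega^2)^k}{(2k)!}\,\lambda^k
\]
has $(2k)!$ in its denominators, which more than cancels that growth. The sum of $\cos(\omega\sqrt{\lambda_i})$ over a class thus has an estimator with bounded coefficients, and a variance calculation shows that it is accurate. An elementary Fourier integral writes $|\lambda-a|-(\lambda-a)$ as a combination of these cosines. We cut that integral off at a frequency of order $\sqrt{\log n}$, insert the estimates, and minimize over $a$.

\subsection{Related Work}

The estimator~\eqref{eq:good} goes back to the work of Good and Turing~\cite{Good}. Good and Toulmin~\cite{GT} summed a series of such estimators to predict the number of new species. Their coefficients blow up outside a limited range, which led to the smoothing methods of~\cite{ET,OSW}. Linear combinations of the $\FF_r$, designed by polynomial approximation or linear programming, are now a standard way to estimate properties of distributions, including $\ell_1$ distances~\cite{VVlin,JHW,HOlip}. Our estimator belongs to this family.

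Fourier inversion for Poisson mixtures is also classical. Zhang~\cite{Z95,Z99} used it to estimate mixing densities, and gave unbiased estimators of the characteristic function of the mixing distribution under integrability conditions. We apply the method in the variable $\sqrt\lambda$, the usual variance-stabilizing coordinate for Poisson counts~\cite{Ans}, and need no condition on the rates.

\medskip
\noindent\textbf{Competitive estimation and empirical Bayes.}
Orlitsky and Suresh~\cite{OS} studied the analogous question for Kullback--Leibler loss. They too compare with an oracle that must treat equally frequent elements equally. Han, Niles-Weed, Shen and Wu~\cite{HNSW} obtained nearly optimal regret for that loss. Choosing a rule by minimizing an estimate of its risk is an established idea, developed for Poisson means under squared loss in~\cite{JPTW,BHMS}. For both of these losses the best value for a class is its mean, which is the case $k=1$ of~\eqref{eq:good}. For $\ell_1$ loss it is the median.

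\medskip
\noindent\textbf{Relation to~\cite{VV}.}
The only earlier proof of the theorem that we know is the original one; see also the exposition in~\cite{VVch}. Its first stage recovers the \emph{histogram}, or unlabeled vector of probabilities, with a linear program that is analyzed through a Chebyshev earthmoving scheme. Its second stage pads the recovered histogram, computes Poisson-weighted medians, and proves that their error is stable under changes to the histogram. Local moment matching~\cite{HJW} and profile maximum likelihood~\cite{HOpml} give other ways to recover histograms, but these need substantial analyses of their own and would replace only the first stage.

We keep two ideas from~\cite{VV}: the comparison with the true class medians (Lemma~\ref{lem:opt}, proved here in full), and the use of empirical probabilities for frequent elements. Our cosines also have a precursor there, since the Chebyshev bumps are trigonometric in a coordinate that behaves like $\sqrt\lambda$ near zero. The linear program, the earthmover metric and scheme, the rounding and padding, the stability analysis, and both notions of a ``faithful'' sample are all replaced by one variance calculation (Proposition~\ref{prop:cos}) and one integral (Fact~\ref{fact:fourier}).

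The theorem is stated in~\cite{VV} with an unspecified $o(1)$ term, and the error terms in its proof include one of order $\log^{-1/4}n$. We do not claim that our rate is optimal. The separate results of~\cite{VV} on histogram recovery and extrapolation are neither used nor reproved here.

\subsection{Definitions}

Logarithms are natural, $x_+=\max(x,0)$, and $\poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$. The rates $\lambda_i=np_i$ sum to $n$.

\begin{definition}
Let $N_i$ be the number of times element $i$ occurs in the $n$ draws. The \emph{fingerprint} of the sample is the sequence $\FF_j=|\{i:N_i=j\}|$, $j\ge1$.
\end{definition}

Note that $\sum_{j\ge1}\FF_j\le n$, and that $\FF_j=0$ for $j>n$.

\begin{definition}
For $j\ge1$, the \emph{total rate} of class $j$ and its \emph{loss} at a value $a$ are
\[
M_j=\sum_{i:N_i=j}\lambda_i,\qquad L_j(a)=\sum_{i:N_i=j}|\lambda_i-a|.
\]
Let $m_j$ be the lower median of the rates in class $j$, or $0$ if the class is empty. Set $m_0=0$.
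\end{definition}

These quantities depend on both $p$ and the sample. For each $j\geq1$, the median $m_j$ minimizes $L_j$.

\section{Estimating the cosine sums}

For $j\ge1$ and $\omega\ge0$, define the cosine sum of class $j$ and its estimate by
\[
C_j(\omega)=\sum_{i:N_i=j}\cos\bigl(\omega\sqrt{\lambda_i}\bigr),
\qquad
\hC_j(\omega)=\sum_{k\ge0}\frac{(-\omega^2)^k}{(2k)!}\,\frac{(j+k)!}{j!}\,\FF_{j+k}.
\]
The second sum is finite and depends only on the fingerprint. The following proposition, proved in Appendix~\ref{ap:cos}, bounds its error.

\begin{proposition}\label{prop:cos}
For every distribution $p$, all $n,j\ge1$ and all $\omega\ge0$,
\[
\E\,\bigl|\hC_j(\omega)-C_j(\omega)\bigr|\le 3\cdot2^je^{\omega^2}\sqrt n.
\]
\end{proposition}

The error is thus negligible compared with $n$ while $j$ and $\omega^2$ are at most a small multiple of $\log n$. The square root matters here. The same construction for $\cos(\omega\lambda)$ has coefficients $\pm\binom{j+2k}{j}\omega^{2k}$, which are unbounded once $\omega\ge1$.

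\section{Choosing the probabilities}

The next fact, proved in Appendix~\ref{ap:fourier}, converts cosine sums into losses.

\begin{fact}\label{fact:fourier}
For $a\ge0$ and $\omega>0$, let
\[
K_a(\omega)=\frac8\pi\cdot\frac{\sin(\omega\sqrt a)-\omega\sqrt a\,\cos(\omega\sqrt a)}{\omega^3}.
\]
Then $|K_a(\omega)|\le\min\bigl(a^{3/2},\,6\sqrt a/\omega^2\bigr)$, and for every $\lambda\ge0$,
\[
|\lambda-a|=\lambda-a+\int_0^\infty K_a(\omega)\cos(\omega\sqrt\lambda)\,d\omega.
\]
\end{fact}

Summing over class $j$ gives
\begin{equation}\label{eq:loss}
L_j(a)=M_j-a\FF_j+\int_0^\infty K_a(\omega)\,C_j(\omega)\,d\omega.
\end{equation}
The unknown term $M_j$ does not depend on $a$, so the algorithm can ignore it. At low frequencies the algorithm replaces $C_j$ by $\hC_j$. It replaces the rest of the integral by an upper bound.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.}\\[2pt]
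\textbf{Input:} $n\ge2$ independent draws from a distribution.\\
\textbf{Output:} A labeled vector $q$.
\begin{itemize}
\item Let $J=\lceil\frac14\log n\rceil$ and $G=\{0,\frac1J,\frac2J,\dots,J\}$.
\item For $j=1,\dots,J$, choose $a_j\in G$ to minimize the score
\[
S_j(a)=-a\FF_j+\int_0^{\sqrt J}K_a(\omega)\,\hC_j(\omega)\,d\omega+6\FF_j\sqrt{a/J}.
\]
\item Set $q_i=0$ if $N_i=0$, \ $q_i=a_{N_i}/n$ if $1\le N_i\le J$, \ and $q_i=N_i/n$ if $N_i>J$.
\end{itemize}}}
\end{center}

\noindent\textbf{Theorem~\ref{thm:main}} (explicit form)\textbf{.} \emph{For every discrete distribution $p$ and every $n\ge2$, the output of Algorithm~1 satisfies}
\[
\E\,\|p-q\|_1\le\opt(p,n)+\frac{19}{\sqrt J}+\frac{6J^3(2e)^J}{\sqrt n}.
\]

Since $\frac14\log(2e)<0.43$, the last term is $O(n^{-0.07})$, and the total excess is $O(1/\sqrt{\log n})$.

The proof, in Appendix~\ref{ap:main}, compares both the optimal learner and Algorithm~1 with the medians $m_j$. The comparison for Algorithm~1 holds for every sample, so there is no difficulty in using the same draws to form the classes and to choose their values.

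The algorithm can be run in polynomial time. Computing each of the $O(J^3)$ scores to within $\pm1$ adds at most $2J/n$ to the bound. Riemann sums achieve this accuracy, because the integrands and their derivatives are bounded by a polynomial in $n$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\subsection{A lower bound on the optimal error}

The first lemma is the symmetry observation of~\cite{VV}. We include the details for unseen elements and infinite supports.

\begin{lemma}\label{lem:opt}
$\displaystyle \E\sum_i|\lambda_i-m_{N_i}|\le n\cdot\opt(p,n)$.
\end{lemma}

\begin{proof}
Fix a learner $\mathcal A$. We may assume that its output has $\ell_1$ norm at most $2$, since any larger output is worse than the zero vector. Let $X$ be a sequence of $n$ draws from $p$, with counts $N=(N_i)$. For an integer $R>n$, let $\pi$ be an independent uniform permutation of $\{1,\dots,R\}$, extended to fix all larger labels. Run $\mathcal A$ on $\pi(X)$, and let $Q_i$ be $n$ times the value it assigns to the label $\pi(i)$.

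Condition on $N$, and let $\sigma$ swap two elements $i,i'\le R$ with $N_i=N_{i'}$. Replacing $(X,\pi)$ by $(\sigma(X),\pi\circ\sigma)$ preserves the conditional law, leaves the input $\pi(X)$ unchanged, and exchanges $Q_i$ with $Q_{i'}$. Hence there are numbers $\mu_j$, depending on $N$ and $R$, such that $\E[Q_i\mid N]=\mu_{N_i}$ for all $i\le R$. By Jensen's inequality,
\begin{equation}\label{eq:sym}
n\cdot\sup_{\rho}\ \E_{S\sim\rho(p)^n}\|\rho(p)-\mathcal A(S)\|_1
\ \ge\ \E\sum_{i\le R}|\lambda_i-Q_i|
\ \ge\ \E\sum_{i\le R}|\lambda_i-\mu_{N_i}|,
\end{equation}
where $\rho$ ranges over relabelings.

Now fix $N$ and let $R\to\infty$ in the last sum. Once $R$ exceeds every observed element, each class $j\ge1$ contributes $L_j(\mu_j)\ge L_j(m_j)$. At least $R-n$ of the elements $i\le R$ are unseen, and $\sum_i|Q_i|\le2n$, so $|\mu_0|\le2n/(R-n)$. The term of each unseen element $i$ therefore tends to $\lambda_i=|\lambda_i-m_0|$. Fatou's lemma, applied first to the sum and then to the expectation, shows that the left side of~\eqref{eq:sym} is at least $\E\sum_i|\lambda_i-m_{N_i}|$.
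\end{proof}

\subsection{Minimizing the score nearly minimizes the loss}

For $1\le j\le J$, let
\[
\Delta_j=J^{3/2}\int_0^{\sqrt J}\bigl|\hC_j(\omega)-C_j(\omega)\bigr|\,d\omega.
\]

\begin{lemma}\label{lem:score}
For every sample, every $1\le j\le J$ and every $b\in G$,
\[
L_j(a_j)\le L_j(b)+12\FF_j\sqrt{b/J}+2\Delta_j.
\]
\end{lemma}

\begin{proof}
Let $a\in G$, and consider the integral in~\eqref{eq:loss}. Since $|C_j|\le\FF_j$ and $|K_a(\omega)|\le6\sqrt a/\omega^2$, the part with $\omega>\sqrt J$ has absolute value at most $6\FF_j\sqrt{a/J}$. Since $|K_a|\le J^{3/2}$, replacing $C_j$ by $\hC_j$ changes the remaining part by at most $\Delta_j$. Thus
\[
L_j(a)-\Delta_j\ \le\ M_j+S_j(a)\ \le\ L_j(a)+12\FF_j\sqrt{a/J}+\Delta_j.
\]
Combine the left inequality at $a_j$, the right inequality at $b$, and $S_j(a_j)\le S_j(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
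For $1\le j\le J$, let $b_j$ be the largest point of $G$ that is at most $m_j$. Either $m_j-b_j\le1/J$ or $b_j=J<m_j$. In both cases, for every $\lambda\ge0$,
\begin{equation}\label{eq:grid}
|\lambda-b_j|\le|\lambda-m_j|+\frac1J+(\lambda-J)_+.
\end{equation}
Define
\[
W_i=|\lambda_i-N_i|\cdot\one[\max(\lambda_i,N_i)>J].
\]
In $n\|p-q\|_1$, an unseen element contributes $|\lambda_i-m_0|$, and an element with $N_i>J$ contributes $W_i$. The remaining elements contribute $\sum_{j=1}^JL_j(a_j)$, and each of them satisfies $(\lambda_i-J)_+\le W_i$. Applying Lemma~\ref{lem:score} with $b=b_j\le m_j$, and then~\eqref{eq:grid}, gives
\begin{equation}\label{eq:total}
n\|p-q\|_1\le\sum_i|\lambda_i-m_{N_i}|+\sum_iW_i+\frac nJ+\frac{12}{\sqrt J}\sum_{j=1}^J\FF_j\sqrt{m_j}+2\sum_{j=1}^J\Delta_j.
\end{equation}
We bound the four sums in order.

\begin{enumerate}
\item By Lemma~\ref{lem:opt}, the first has expectation at most $n\cdot\opt(p,n)$.

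\item We have $\Pr[\max(\lambda_i,N_i)>J]\le\lambda_i/J$. This is Markov's inequality if $\lambda_i\le J$, and is trivial otherwise. Since $N_i$ has mean $\lambda_i$ and variance at most $\lambda_i$, Cauchy--Schwarz gives $\E W_i\le\lambda_i/\sqrt J$. Hence $\E\sum_iW_i\le n/\sqrt J$.

\item At least half the rates in class $j$ are at least $m_j$, so $\sum_j\FF_jm_j\le2\sum_jM_j\le2n$. Since $\sum_j\FF_j\le n$, Cauchy--Schwarz gives $\sum_j\FF_j\sqrt{m_j}\le\sqrt2\,n$.

\item Integrating Proposition~\ref{prop:cos} over $0\le\omega\le\sqrt J$ gives $\E\Delta_j\le3J^2(2e)^J\sqrt n$ for each $j\le J$.
\end{enumerate}

Take expectations in~\eqref{eq:total} and divide by $n$. Since $1/J\le1/\sqrt J$ and $2+12\sqrt2<19$,
\[
\E\,\|p-q\|_1\le\opt(p,n)+\frac{19}{\sqrt J}+\frac{6J^3(2e)^J}{\sqrt n}.\qedhere
\]
\end{proof}

\section{Proof of Fact~\ref{fact:fourier}}\label{ap:fourier}

\begin{proof}
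Let $f(u)=2(a-u^2)_+$. Integrating by parts twice,
\[
\frac2\pi\int_0^\infty f(u)\cos(\omega u)\,du=\frac8{\pi\omega}\int_0^{\sqrt a}u\sin(\omega u)\,du=K_a(\omega).
\]
In particular $|K_a(\omega)|\le\frac2\pi\int_0^\infty f=\frac8{3\pi}a^{3/2}\le a^{3/2}$. The inequality $|\sin x-x\cos x|\le2x$ for $x\ge0$ gives $|K_a(\omega)|\le\frac{16}{\pi}\sqrt a/\omega^2\le6\sqrt a/\omega^2$.

The function $f$ is even, continuous and compactly supported, and these bounds show that its transform is integrable. Fourier inversion therefore gives $f(u)=\int_0^\infty K_a(\omega)\cos(\omega u)\,d\omega$ for every $u$. Put $u=\sqrt\lambda$ and use $|\lambda-a|=\lambda-a+2(a-\lambda)_+$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cos}}\label{ap:cos}

\begin{proof}
Fix $j\ge1$ and $\omega\ge0$, and let $B=2^je^{\omega^2}\ge2$. The coefficient $c_k=\frac{(-\omega^2)^k(j+k)!}{(2k)!\,j!}$ of $\FF_{j+k}$ in $\hC_j(\omega)$ satisfies
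\[
|c_k|=\frac{\binom{j+k}{k}}{\binom{2k}{k}}\cdot\frac{\omega^{2k}}{k!}\le\frac{2^{j+k}}{2^k}\cdot e^{\omega^2}=B.
\]
Since $c_0=1$, we can write $\hC_j(\omega)-C_j(\omega)=\sum_ig_i(N_i)$, where
\[
g_i(r)=\begin{cases}0&\text{if }r<j,\\ 1-\cos(\omega\sqrt{\lambda_i})&\text{if }r=j,\\ c_{r-j}&\text{if }r>j.\end{cases}
\]
Thus $|g_i|\le B$ and $g_i(0)=0$.

Extend the sample to an infinite sequence of independent draws. Let $T$ be an independent Poisson variable of mean $n$, and let $Z_i$ count the occurrences of $i$ among the first $T$ draws. The $Z_i$ are independent Poisson variables with means $\lambda_i$. Since $\frac{(j+k)!}{j!}\poi(\lambda,j+k)=\lambda^k\poi(\lambda,j)$,
\[
\E\,g_i(Z_i)=\poi(\lambda_i,j)\left(\sum_{k\ge0}\frac{(-\omega^2\lambda_i)^k}{(2k)!}-\cos\bigl(\omega\sqrt{\lambda_i}\bigr)\right)=0.
\]
Also $\E\,g_i(Z_i)^2\le B^2\Pr[Z_i\ge1]\le B^2\lambda_i$. By independence, $\sum_ig_i(Z_i)$ has second moment at most $B^2n$, so its expected absolute value is at most $B\sqrt n$.

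Adding or deleting one draw changes one count, and so changes the sum by at most $2B$. Since $\E|T-n|\le\sqrt n$,
\[
\E\Bigl|\sum_ig_i(N_i)\Bigr|\le\E\Bigl|\sum_ig_i(Z_i)\Bigr|+2B\,\E|T-n|\le3B\sqrt n.\qedhere
\]
\end{proof}

\end{document}
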